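# Sequential Experiments with Auxiliary Information of Unverified Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gur and Momeni showed that auxiliary observations arriving between the decisions of a multi-armed bandit reduce regret through a log-sum-exp function whose exponent is linear in the number of observations. Their policies take the precision of each batch on trust. We determine how much of the gain survives when a policy must remain sound if observations that arrive together share a Gaussian shock. For every information arrival process we obtain matching lower and upper bounds with sharp constants. Even when no shock is present, and however small the permitted shock variance, a batch of size $h$ adds only $\frac12\log h+O(1)$ to the exponent, and the contribution of the largest batch is lost. The Lai–Robbins change of measure misses this second loss. Its bound is attainable at any prescribed instance, yet no consistent policy beats our larger bound outside a null set. We find the exact tradeoff between the size of an improvement and the Hausdorff dimension of the set on which it holds. Both losses also occur in the original model, without shocks, when batch sizes are not observed.

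## 1 Introduction

### 1.1 Background and Motivation

Gur and Momeni (2019) study a multi-armed bandit in which $h_{k,t}$ free observations on arm $k$ arrive just before decision $t$. They bound the regret due to arm $k$, from above and below, by expressions of the form

$$\log\sum_{t\le T}\exp\Big(-c\sum_{s\le t}h_{k,s}\Big).\tag{1}$$

Their policies need no advance knowledge of the arrivals. According to (1), a single early batch of order $\log T$ observations makes regret bounded.

This conclusion relies on knowing that an average of $h$ observations has variance proportional to $1/h$. Consider their leading application, a site that learns about a product from visitors referred by a search engine. Visitors in the same burst may be responding to the same news item, and then share an error that averaging does not remove. Alternatively, the traffic source may disclose an average without the number of visitors behind it. A policy that overrates one large batch can be kept away from the best arm for the whole horizon.

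Can the guarantee (1) be retained, on the instances for which it was proved, by a policy that is also safe in these situations? We show that it cannot, and we determine what replaces it.

### 1.2 Main Contributions

*(1) Modeling.* We add one parameter per arm to the Gaussian version of the model: the variance of a shock shared within each batch. Arrivals remain arbitrary, and the mapping from auxiliary data to rewards may be known or unknown.

*(2) Analysis of achievable performance.* Take unit variances, a known mapping and no prior bound on the shock variance, and suppose that no shock is actually present. At almost every instance, the optimal expected number of pulls of an arm $k$ with gap $\Delta$ is

$$\frac{2}{\Delta^2}\log\sum_{t\le T}\sqrt{\frac{1+\Delta^2\sum_{s\le t}h_{k,s}}{\prod_{s\le t}(1+\Delta^2h_{k,s})}}+o(\log T).\tag{2}$$

The usual change of measure gives only the denominator. For each $d\in[0,1]$, the numerator can be reduced to its $d$-th power on a set of means of Hausdorff dimension $d$. No further reduction is possible outside a set of zero $d$-dimensional measure.

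As an application, suppose that one observation is generated per period and the accumulated data are released occasionally. Bounded regret then requires $(c^*-o(1))\log\log T$ releases, where $c^*=1/\log\frac{1+\sqrt3}{2}$. This constant is sharp.

*(3) Policy design.* One upper confidence bound policy attains (2), and its extension to nonzero shocks, without knowing the gaps, the shock variances, the horizon or future arrivals. A second policy never sees batch sizes and is safe under all symmetric unimodal errors. Among policies that do not see batch sizes, it is optimal up to a constant in the exponent for every arrival process. It has the sharp constant when there are $o(\log t)$ batches by time $t$.

### 1.3 Related Work

**Bandits with Auxiliary Data.** Shivaswamy and Joachims (2012) consider initial samples, and Degenne et al. (2018) consider stationary arrivals. For biased offline data, Cheung and Lyu (2024) give bounds under a known bias bound and an impossibility result without one. Prevost et al. (2025, 2026) obtain sharp constants under a known bias bound, using an index that adds offline and online evidence. Our policies share that additive form, and our special case without shocks is the counterpart of their result for arbitrary arrival times. In these works the evidence from auxiliary data is linear in the sample size or is absent.

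**Instance-Dependent Lower Bounds.** The standard method is due to Lai and Robbins (1985) and Graves and Lai (1997). The divergence $\frac12\log(1+\Delta^2/v)$ for Gaussian rewards of unknown variance $v$ appears in Burnetas and Katehakis (1996). The preprint arXiv:2612.15875 designs optimal policies from e-values and, by a Baire category argument, exhibits a nonparametric class with no simultaneously optimal policy. Here the obstruction arises in a finite-dimensional Gaussian model, and we compute the bound that can be attained. Our counting step adapts Rissanen's (1984) argument from universal coding. For the links of coding to superefficiency and to dimension, see Barron and Hengartner (1998) and Ryabko (1986).

**Inference with Unknown Variances.** Lemma 3 below is a one-sided, bounded-variance version of the Gaussian scale e-variable of Grünwald et al. (2024). We combine it with the method of mixtures (Robbins 1970). Section 5 uses clusters of nearby observations, as in mean estimation with unknown unequal variances (Chierichetti et al. 2014, Devroye et al. 2023). Its use of unimodality is in the spirit of Edelman (1990).

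## 2 Problem Formulation

There are $K\ge2$ arms. Pulls of arm $k$ yield independent $\mathcal N(\mu_k,\sigma^2)$ rewards. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$, and let $n_k(T)$ count the pulls of arm $k$ in the first $T$ periods. Regret equals $\sum_k\Delta_k\mathbb E\,n_k(T)$.

**Information Arrival Process.** Let $\mathbf H=(h_{k,t})_{k\le K,\,t\ge1}$ be a deterministic array of nonnegative integers. If $h_{k,t}\ge1$, a batch

$$Y_{k,t,j}=y_k+b_{k,t}+\xi_{k,t,j},\qquad j=1,\dots,h_{k,t},$$

arrives before decision $t$. The shocks $b_{k,t}\sim\mathcal N(0,\tau_k^2)$ and errors $\xi_{k,t,j}\sim\mathcal N(0,\hat\sigma^2)$ are independent of one another and of the rewards. The policy sees $h_{k,t}$ and the batch average, which we call a *report*. It knows $\sigma,\hat\sigma>0$ and a bound $\bar\tau\in[0,\infty]$ on the unknown $\tau_k$.

An *instance* is a list $(\mu_k,y_k,\tau_k)_{k\le K}$. With *known mappings*, instances satisfy $\mu_k=y_k$. With *unknown mappings*, they satisfy only $\mu_k\le y_k$. This is the constraint in Section 5 of Gur and Momeni after rescaling by their $\bar\alpha$; their additional sign constraint does not affect our proofs. All our results hold in both cases. The choice $\bar\tau=0$ gives their model with Gaussian noise.

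**Policies and Performance.** Policies are non-anticipating and may randomize. A policy is *consistent under* $\mathbf H$ if $\mathbb E\,n_k(T)=o(T^a)$ for every instance, suboptimal arm $k$ and $a>0$. Following Gur and Momeni, it is *information-agnostic-optimal* (IAO) if, for some $C_\pi$,

$$\mathbb E\,n_k(T)\le C_\pi(1+\Delta_k^{-2})\log T$$

for all instances, all $\mathbf H$, all suboptimal $k$ and all $T\ge2$. The term $1$ accommodates unbounded gaps.

**Complexity Measures.** Fix a suboptimal arm $k$, drop its index, and assume $\delta:=\mu^*-y>0$. With known mappings $\delta=\Delta$. Let $m_t$ be the number of reports on this arm by time $t$. Denote the reports by $Z_1,Z_2,\dots$, their batch sizes by $h_i$, and their variances by $v_i=\hat\sigma^2/h_i+\tau^2$. Put

$$\eta=\min\{\delta^2,\bar\tau^2-\tau^2\},\qquad W_t=\sum_{i\le m_t}\frac1{v_i},$$

$$D_t=\frac12\sum_{i\le m_t}\Big[\log\Big(1+\frac{\eta}{v_i}\Big)+\frac{\delta^2-\eta}{v_i+\eta}\Big],\qquad I^d_t=D_t-\frac d2\log(1+\eta W_t),\quad d\in[0,1].$$

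For a nonnegative nondecreasing sequence $\Gamma$ and a real number $\epsilon$, define

$$F_\epsilon(\Gamma,T)=\frac{2\sigma^2}{\Delta^2}\log\Big(1+\sum_{t=1}^Tt^{\epsilon}e^{-\Gamma_t}\Big).$$

For $\epsilon>0$, both $F_\epsilon$ and $F_{-\epsilon}$ are within $2\sigma^2\Delta^{-2}\epsilon\log T$ of $F_0$. If $\liminf\Gamma_t/\log t>1$, then $F_\epsilon$ is bounded in $T$ for small $\epsilon>0$. If this limit inferior is below $1$, then $F_{-\epsilon}$ is unbounded for small $\epsilon>0$.

### 2.1 Discussion of the Model

Showing the policy individual observations would not help. Their deviations from the batch average are independent of the reports and have the same law under all instances.

When $\delta<0$, one can make the arm optimal without changing the law of its reports, so the Lai–Robbins bound applies. Our policies attain it, by Lemma 2 with $\Gamma=0$. We do not determine the optimal regret at the boundary $\delta=0$.

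## 3 Impact of Unverified Precision on Achievable Performance

Fix $\tau$, the difference $y_k-\mu_k$, and the parameters of all other arms. Let $y=y_k$ vary below $\mu^*$, and write $\mathbb P_y,\mathbb E_y$ for the resulting law and expectation. The quantities $\Delta$, $\delta$ and $I^d$ are evaluated at $y$.

**Theorem 1 (Lower bound with unverified precision).** *Let the policy be consistent under $\mathbf H$. Let $J\subset(-\infty,\mu^*)$ be a compact interval, $d\in[0,1]$ and $\epsilon,\beta\in(0,1)$. There are a constant $C$ and at most countably many intervals $O_l$, with $\sum_l|O_l|^d\le\beta$, such that*

$$\mathbb E_y\,n_k(T)\ge F_{-\epsilon}(I^d,T)-C\qquad\text{for all }T\ge1\text{ and all }y\in J\setminus\textstyle\bigcup_lO_l.$$

*If the policy is IAO, $C$ can be chosen independently of $\mathbf H$.*

For $d=0$ there can be no intervals, so the bound with exponent $D$ holds everywhere. This is the bound of Lai–Robbins type. For $d>0$, letting $\beta\to0$ shows that the bound holds, with $C$ depending on $y$, outside a set of zero $d$-dimensional Hausdorff measure. In particular, the bound with exponent $I^1$ holds for almost every $y$. The policy is allowed to know $\mathbf H$ in advance.

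**Key Ideas in the Proof.** The policy must rule out an alternative in which arm $k$ is best and its low reports were caused by shocks. Precise reports count against this alternative because they agree closely with one another. The divergence $D_t$ also gives credit for the particular place at which they agree. There are about $\sqrt{W_t}$ distinguishable places, and a single alternative competes with all of them. Its permitted error probability, about $1/t$, must be divided among them.

### 3.1 Discussion and Subclasses of Information Arrival Processes

If $\bar\tau=0$, then $I^d_t=\frac{\delta^2}{2\hat\sigma^2}\sum_{s\le t}h_{k,s}$, which is the exponent in (1). For the rest of this subsection let $\tau=0<\bar\tau$. The data are then distributed as before, but the policy has to allow for shocks. Since $\eta>0$,

$$I^d_t=\frac12\sum_{i\le m_t}\log h_i-\frac d2\log\max_{i\le m_t}h_i+O(m_t),\tag{3}$$

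uniformly in $\mathbf H$. An empty maximum is read as $1$.

#### 3.1.1 A Few Large Batches

Suppose that a fixed number $m$ of batches, each of size $T$, arrive in periods $1,\dots,m$. For large $T$ and all $y\in J$ outside a set of small measure, an IAO policy incurs at least a fraction $(3-m)_+/2-o(1)$ of the Lai–Robbins regret on this arm. By Theorem 2 below, this fraction is attained, and four batches give bounded regret.

Merging these four batches into the first period restores the full logarithmic regret. Thus earlier information, which always helps in (1), can now be much less valuable.

#### 3.1.2 Steady Traffic with Rare Releases

Suppose that one observation is generated per period, and that the accumulated observations are released as a batch at the times $t_j=\lceil\exp(\rho^j)\rceil$, where $\rho>1$. Formula (1) is bounded for every $\rho$. In contrast, for $t_j\le t<t_{j+1}$, equation (3) gives $I_t^d=\frac{\rho^{j+1}}{2(\rho-1)}-\frac d2\rho^j+O(j)$. Hence

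$$\liminf_{t\to\infty}\frac{I^d_t}{\log t}=\frac1{2(\rho-1)}-\frac d{2\rho}.\tag{4}$$

For $d=0$ this equals $1$ at $\rho=3/2$. For $d=1$ it equals $1$ at $\rho^*=(1+\sqrt3)/2$.

## 4 Adapting to Unverified Precision

Call $M_{k,t}:\mathbb R\to[0,\infty]$ an *evidence function* if it is nondecreasing, is computed from the reports on arm $k$ up to time $t$, and satisfies $\mathbb E\,M_{k,t}(\mu_k)\le1$ under every instance and every $\mathbf H$. Let $\bar X_{k,n}$ be the average of the first $n$ rewards of arm $k$. Define $G_{k,0}=0$ and

$$G_{k,n}(\theta)=\frac{n^2(\theta-\bar X_{k,n})_+^2}{2\sigma^2(n+1)}-\frac12\log(n+1),\qquad f(t)=\log t+2\log\log(3t).$$

> **Evidence-UCB.** Input: evidence functions $M_{k,t}$. In each period $t$:
>
> 1. Receive the new reports and set $A_{k,t}=\log\max\{1,M_{k,t}\}$.
> 2. Compute $U_{k,t}=\sup\{\theta:G_{k,n_k(t-1)}(\theta)+A_{k,t}(\theta)\le f(t)\}\in[-\infty,\infty]$.
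> 3. Pull an arm with the largest $U_{k,t}$.

Write $\varphi(z;a,v)$ for the $\mathcal N(a,v)$ density. For $a<q$ and $0\le s\le\bar\tau^2$, let

$$e_i(a,s,q)=\frac{\varphi(Z_i;\,a,\ \hat\sigma^2/h_i+s)}{\varphi\big(Z_i;\,q,\ \hat\sigma^2/h_i+\min\{s+(q-a)^2,\bar\tau^2\}\big)}.$$

Choose a probability measure $\nu$ on $\mathbb R$. Let $\Pi$ be a product probability measure under which $a\sim\nu$, every rational $s\in[0,\bar\tau^2]$ has positive mass, and every rational $q$ has positive mass. For each arm, use

$$M_t(\theta)=\int\mathbf 1\{a<q\le\theta\}\prod_{i\le m_t}e_i(a,s,q)\,d\Pi(a,s,q).\tag{5}$$

**Theorem 2 (Optimality of Evidence-UCB).** *Evidence-UCB with (5) is IAO. Fix an instance, a suboptimal arm $k$ with $\delta>0$, and $d\in[0,1]$ such that*

$$\inf_{0<r\le1}r^{-d}\,\nu([y-r,y+r])>0.\tag{6}$$

*For every $\epsilon>0$ there is a constant $C$ such that, for all $\mathbf H$ and $T$,*

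$$\mathbb E\,n_k(T)\le F_\epsilon(I^d,T)+C.$$

**Remark 1 (Complexity).** A Gaussian $\nu$ satisfies (6) with $d=1$ at every $y$. Thus one policy attains $F_0(I^1,T)+o(\log T)$ everywhere, and no consistent policy improves on this at the scale $\log T$ outside a null set. Formula (2) is a special case. Adding atoms to $\nu$ gives $d=0$ on any prescribed countable set. Adding the natural measure of a self-similar Cantor set of dimension $d$ gives (6) on that set. Theorem 1 is therefore sharp for every $d$.

**Key Ideas in the Proof.** The denominator of $e_i$ is the least favorable explanation of a report by an arm with mean $q$. Near the true parameters, the product in (5) has logarithm close to $D_t$. This requires $a$ to lie within about $W_t^{-1/2}$ of $y$. The prior mass of that window accounts for the difference between $D_t$ and $I^d_t$.

### 4.1 Discussion

When $\bar\tau=0$, Theorem 2 has the leading factor $2\sigma^2/\Delta^2$ for every $\delta>0$. This includes the intermediate regime in which the log-sum-exp bound of Gur and Momeni for 2-UCBs has a factor of order $\delta^{-2}$. Our additive constant, however, depends on the instance.

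When $\tau>0$, we have $W_t\le m_t/\tau^2$, and the choice of $d$ has no first-order effect. The choice matters at the shock-free instances of the original model, as the next result shows.

**Corollary 1 (Bounded regret under steady traffic).** *Let $\tau=0<\bar\tau$, and let $\mathcal B=\{y<\mu^*:\sup_T\mathbb E_y\,n_k(T)<\infty\}$.*

1. *Consider the schedule of §3.1.2. If $\rho<\rho^*$, some IAO policy has $\mathcal B=(-\infty,\mu^*)$. If $\rho>3/2$, every consistent policy has $\mathcal B=\emptyset$. If $\rho^*<\rho<3/2$, the supremum over consistent policies of the Hausdorff dimension of $\mathcal B$ is*
$$\frac{\rho(3-2\rho)}{\rho-1}.$$
2. *Consider any schedule with $\sum_{s\le t}h_{k,s}\le t$ for all $t$. If $\mathcal B$ is not Lebesgue null for some consistent policy, then $\liminf m_t/\log\log t\ge1/\log\rho^*$.*

The schedule of §3.1.2 has $m_t\sim\log\log t/\log\rho$. Part 1 therefore shows that the constant in part 2 cannot be increased.

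## 5 Leveraging Auxiliary Information with Unobserved Counts

We now set $\bar\tau=0$, so that all observations are known to be independent. A policy is *count-blind* if it sees the reports and their arrival times but not the batch sizes. Define

$$B_t=\frac12\log\frac{\prod_{i\le m_t}h_i}{\max_{i\le m_t}h_i}.$$

This sequence is nonnegative and nondecreasing.

Let $p(x)=|x|^{-1}(2-\log|x|)^{-2}\,\mathbf 1\{0<|x|\le1\}$, which is a probability density. With $m=m_t\ge1$, set

$$M^{\rm sgn}_t(\theta)=\int_0^1\prod_{i\le m}\big(1+\lambda\,{\rm sgn}(\theta-Z_i)\big)\,d\lambda,$$

$$M_t^{\rm cl}(\theta)=\frac1m\sum_{j\le m}\ \prod_{i\le m,\,i\ne j}\frac{1+(\theta-Z_i)_+\,p(Z_i-Z_j)}2.$$

*Blind Evidence-UCB* uses $M_t=(M_t^{\rm sgn}+M_t^{\rm cl})/2$, and $M_t=1$ before the first report.

**Theorem 3 (Achievable performance with unobserved counts).**

1. *A count-blind policy that is consistent under every $\mathbf H$ satisfies the conclusion of Theorem 1 for $d=1$, with $I^1_t$ replaced by $B_t+\delta^2m_t/(2\hat\sigma^2)$.*
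2. *Blind Evidence-UCB is IAO. It remains so if the reports are independent with arbitrary symmetric unimodal laws centered at $y_k$.*
3. *Fix a Gaussian instance and a suboptimal arm with $\delta>0$. There is $c>0$ such that, for every $\epsilon>0$, Blind Evidence-UCB satisfies*
$$\mathbb E\,n_k(T)\le F_\epsilon\big(c(B+m),T\big)+C,$$
*with $C$ independent of $\mathbf H$ and $T$. Given any sequence $\bar m_t=o(\log t)$, it also satisfies $\mathbb E\,n_k(T)\le F_\epsilon(B,T)+C'$, uniformly over $T$ and all $\mathbf H$ with $m_t\le\bar m_t$ for all $t$.*

The optimal exponent is thus of order $B_t+m_t$ for every arrival process. When $m_t=o(\log t)$, the two bounds agree at

$$\frac{2\sigma^2}{\Delta^2}\log\sum_{t\le T}e^{-B_t}+o(\log T).$$

By (3), unobserved counts then cost the same, to first order, as the possibility of shocks. Obtaining (1) requires no forecast of the arrival process, but it does require observing that process.

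**Key Ideas in the Proof.** For the lower bound, the alternative explains every report as a single noisy observation. For the upper bound, one report serves as an anchor. Each other report contributes about $\frac12\log h_i$ by landing close to it.

## 6 Concluding Remarks

**Summary and Implications.** The exponent in (1) cannot be retained by a policy that must verify the precision of its auxiliary data. What such a policy can use is agreement among independent batches. The division of data into batches can then decide whether regret is bounded or logarithmic, even when the total amount of data is unchanged.

### 6.1 Avenues for Future Research

We have not determined the sharp exponent for count-blind policies when $m_t$ is of order $\log t$. In that regime imprecise reports may conceal precise ones. It would also be useful to obtain additive constants that are uniform over small gaps.

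## References

- Barron, A. and N. Hengartner (1998). Information theory and superefficiency. *Annals of Statistics*.
- Burnetas, A. and M. Katehakis (1996). Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*.
- Cheung, W. C. and L. Lyu (2024). Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.
- Chierichetti, F., A. Dasgupta, R. Kumar and S. Lattanzi (2014). Learning entangled single-sample Gaussians. *SODA*.
- Degenne, R., E. Garcelon and V. Perchet (2018). Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.
- Devroye, L., S. Lattanzi, G. Lugosi and N. Zhivotovskiy (2023). On mean estimation for heteroscedastic random variables. *Annales de l'Institut Henri Poincaré (B)*.
- Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. *The American Statistician*.
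- Graves, T. and T. L. Lai (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*.
- Grünwald, P., T. Lardy, Y. Hao, S. Bar-Lev and M. de Jong (2024). Optimal e-values for exponential families: The simple case. arXiv:2404.19465.
- Gur, Y. and A. Momeni (2019). Adaptive sequential experiments with unknown information arrival processes. arXiv:1907.00107.
- Lai, T. L. and H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- Prevost, A., T. Mathieu and O.-A. Maillard (2025). Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv preprint.
- Prevost, A., T. Mathieu, W. Radji and O.-A. Maillard (2026). Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*.
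- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*.
- Ryabko, B. (1986). Noiseless coding of combinatorial sources, Hausdorff dimension, and Kolmogorov complexity. *Problems of Information Transmission*.
- Shivaswamy, P. and T. Joachims (2012). Multi-armed bandit problems with history. *AISTATS*.
- *Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values* (2026). arXiv:2612.15875.

## Appendix A. Proofs of Main Results

### A.1 Notations and Preliminaries

Write $Z_i=y+\sqrt{v_i}\,g_i$, where the $g_i$ are independent standard normals. Let $\omega_i=1/(v_i+\eta)$ and $S_t=\sum_{i\le m_t}\omega_i$. For $x\in\mathbb R$ and $\eta'\ge0$, direct expansion gives

$$\log\frac{\varphi(Z_i;y,v_i)}{\varphi(Z_i;y+x,v_i+\eta')}=\kappa_i(x,\eta')-\frac{\eta'(g_i^2-1)}{2(v_i+\eta')}-\frac{x\sqrt{v_i}\,g_i}{v_i+\eta'},\tag{7}$$

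where

$$\kappa_i(x,\eta')=\frac12\Big[\log\frac{v_i+\eta'}{v_i}+\frac{x^2+v_i}{v_i+\eta'}-1\Big].$$

The variance of (7) is at most $(\eta'+x^2)/(v_i+\eta')$. Also $D_t=\sum_{i\le m_t}\kappa_i(\delta,\eta)$.

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. Consequently, if the variables $\chi_i$ are independent and $\mathbb Ee^{\lambda\chi_i}\le1$ for a common $\lambda>0$, then

$$\mathbb E\sup_{m\ge0}\sum_{i\le m}\chi_i\le1/\lambda.\tag{8}$$

**Lemma 1.** *Each sequence $I^d$ is nonnegative and nondecreasing, and $\delta^2S_t\le4I^d_t+2$.*

**Proof.** Toss independent coins with head probabilities $\eta\omega_i$, $i\le m_t$, and let $N$ count the heads. Then

$$\mathbb P(N\le1)=\frac{1+\eta W_t}{\prod_{i\le m_t}(1+\eta/v_i)},\qquad 2I^1_t=-\log\mathbb P(N\le1)+(\delta^2-\eta)S_t.$$

Thus $I^1$ is nonnegative and nondecreasing. Moreover $\mathbb P(N\le1)\le2\,\mathbb E2^{-N}\le2e^{-\eta S_t/2}$, so $2I^1_t\ge\delta^2S_t/2-\log2$. The claims for general $d$ follow because $D$ is nondecreasing, $D\ge I^1$, and $I^d=dI^1+(1-d)D$. ∎

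### A.2 Proof of Theorem 1

It suffices to prove the bound with $8\epsilon$ in place of $\epsilon$, for $\epsilon<1/8$.

**Step 1 (Alternatives).** Let $\gamma\in(0,1)$ be a constant chosen in Step 2. Divide $J$ into finitely many cells of length at most $\gamma$. For a given cell, let $\eta'$ be the supremum of $\eta$ over it. Let $Q$ be the law under the instance in which

$$\mu_k=y_k=\mu^*+\gamma,\qquad \tau_k^2=\tau^2+\eta'\le\bar\tau^2,$$

and the other arms are unchanged. Arm $k$ is the unique best arm under $Q$. With $\mathcal E_t=\{n_k(t)\le t/2\}$, consistency and Markov's inequality give

$$Q(\mathcal E_t)\le C_0\,t^{\epsilon-1}\qquad(t\ge1).\tag{9}$$

For an IAO policy, $C_0$ does not depend on $\mathbf H$. All later constants depend on $\mathbf H$ only through $C_0$.

**Step 2 (Likelihood ratios).** Fix $t\ge3$, and put $L=\log t$ and

$$x_t(y)=\frac{2\sigma^2}{\Delta^2}\big((1-6\epsilon)L-I^d_t\big).$$

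Call $y$ *bad at $t$* if $\mathbb E_y\,n_k(t)<(1-\epsilon)x_t(y)$. In this step, $C$ denotes constants independent of $\gamma$, $t$, $\mathbf H$ and $y\in J$.

Let $y$ be bad. Then $x_t(y)>0$, so $I_t^d\le L$, and Lemma 1 gives $S_t\le CL$. By Markov's inequality, $\mathbb P_y(n_k(t)\le x_t(y))\ge\epsilon$.

The log-likelihood ratio $\ell_y$ of $\mathbb P_y$ against $Q$, on the history through period $t$, is the sum of two parts.

- *Rewards of arm $k$.* This part is a random walk evaluated at $n_k(t)$. Its steps have mean $(\Delta+\gamma)^2/(2\sigma^2)$ and variance at most $C$. On $\{n_k(t)\le x_t(y)\}$, its drift is at most $(1-6\epsilon)L-I^d_t+C\gamma L$. By Kolmogorov's inequality, the centered walk stays below $\epsilon L$ for the first $x_t(y)$ steps, except with probability $C/(\epsilon^2L)$.

- *Reports on arm $k$.* This part is the sum of (7) with $x=\delta+\gamma$. Since $0\le\eta'-\eta\le C\gamma$,
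$$\kappa_i(\delta+\gamma,\eta')-\kappa_i(\delta,\eta)\le\frac{\omega_i}2\big(\eta'-\eta+(\delta+\gamma)^2-\delta^2\big)\le C\gamma\,\omega_i.$$
The mean is therefore at most $D_t+C\gamma L$, and the variance is at most $CS_t\le CL$. By Chebyshev's inequality, this part exceeds its mean by $\epsilon L$ with probability at most $C/(\epsilon^2L)$.

Choose $\gamma$ so that the two terms $C\gamma L$ total at most $\epsilon L$. Define

$$\Lambda=(1-3\epsilon)L+\frac d2\log(1+\eta'W_t),$$

which is the same for all $y$ in the cell. Since $x_t(y)\le CL\le t/2$ for large $t$, there is $t_0$ such that every $y$ that is bad at some $t\ge t_0$ satisfies

$$\mathbb P_y\big(\mathcal E_t\cap\{\ell_y\le\Lambda\}\big)\ge3\epsilon/4.\tag{10}$$

**Step 3 (Counting bad means).** Suppose first that $\eta'W_t\le1$. If the cell contains a bad point, (10) gives $Q(\mathcal E_t)\ge\frac\epsilon2t^{3\epsilon-1}$. This contradicts (9) once $t_0$ is large, so the cell has no bad point.

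Now suppose that $\eta'W_t>1$. Let $\hat y=W_t^{-1}\sum_{i\le m_t}Z_i/v_i$ and $r=(L/W_t)^{1/2}$. Under $\mathbb P_y$ we have $\hat y\sim\mathcal N(y,1/W_t)$, so $\mathbb P_y(|\hat y-y|>r)\le1/L$. For large $t_0$ and bad $y$, the event

$$\mathcal A_y=\mathcal E_t\cap\{\ell_y\le\Lambda\}\cap\{|\hat y-y|\le r\}$$

thus has $\mathbb P_y(\mathcal A_y)\ge\epsilon/2$, and hence $Q(\mathcal A_y)\ge\frac\epsilon2e^{-\Lambda}$.

Bad points more than $2r$ apart give disjoint subsets of $\mathcal E_t$. By (9), any such separated family in the cell has at most

$$\frac2\epsilon e^\Lambda Q(\mathcal E_t)\le C_1(\eta'W_t)^{d/2}\,t^{-2\epsilon}$$

members. Intervals of length $4r$ centered at a maximal family cover all bad points of the cell. The $d$-th powers of their lengths sum to at most $C_2\sqrt L\,t^{-2\epsilon}$.

**Step 4 (All horizons).** Collect these intervals over all cells and all $t=2^j\ge t_0$. For large $t_0$, the $d$-th powers of their lengths sum to at most $\beta$.

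Let $y\in J$ lie outside their union. Since $n_k(\cdot)$ is nondecreasing and $I^d\ge0$,

$$\mathbb E_y\,n_k(T)\ge\frac{2\sigma^2}{\Delta^2}R-C_3,\qquad R:=\max_{2^j\le T}\big((1-7\epsilon)\log2^j-I^d_{2^j}\big)_+,$$

where $C_3$ absorbs the times below $t_0$. Finally, monotonicity of $I^d$ gives

$$1+\sum_{t\le T}t^{-8\epsilon}e^{-I^d_t}\le1+\sum_{2^j\le T}2^{j(1-8\epsilon)}e^{-I^d_{2^j}}\le e^R\Big(1+\sum_{j\ge0}2^{-j\epsilon}\Big).$$

Taking logarithms completes the proof. ∎

### A.3 Proof of Theorem 2

**Step 1 (From evidence to regret).**

**Lemma 2.** *Evidence-UCB is IAO for any evidence functions. Fix an instance, a suboptimal arm $k$, and a nonnegative nondecreasing sequence $\Gamma$. Suppose that for every small $\zeta>0$ there are $q\in[\mu^*-\zeta,\mu^*)$ and a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C_\zeta$, such that*

$$A_{k,t}(q)\ge(1-\zeta)\Gamma_t-\zeta\log t-\Xi\qquad\text{for all }t.\tag{11}$$

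*Then $\mathbb E\,n_k(T)\le F_\epsilon(\Gamma,T)+C$ for every $\epsilon>0$ and all $T$. The constant $C$ depends only on the instance, $\epsilon$ and the constants $C_\zeta$.*

**Proof.** Let $*$ denote an optimal arm. The process

$$(n+1)^{-1/2}\exp\Big(\frac{n^2(\mu^*-\bar X_{*,n})^2}{2\sigma^2(n+1)}\Big)$$

is a Gaussian mixture of exponential martingales and starts at $1$. Hence $\mathbb P(\sup_nG_{*,n}(\mu^*)>x)\le e^{-x}$ for all real $x$. The reward sequence is independent of the reports, so

$$\mathbb P(U_{*,t}<\mu^*)\le e^{-f(t)}\,\mathbb Ee^{A_{*,t}(\mu^*)}\le2e^{-f(t)}.$$

These probabilities sum to at most $4$. In any other period, a pull of arm $k$ implies $U_{k,t}\ge\mu^*$. By monotonicity, with $n=n_k(t-1)$,

$$G_{k,n}(q)\le f(t)-A_{k,t}(q)\qquad\text{for every }q<\mu^*.\tag{12}$$

Different pulls have different values of $n$. Let $\zeta\le\Delta/4$ and $q\in[\mu^*-\zeta,\mu^*)$. The expected number of $n\ge1$ with $\bar X_{k,n}>\mu_k+\zeta$ is at most $2\sigma^2/\zeta^2$. For all other $n\ge1$,

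$$G_{k,n}(q)\ge\frac{n^2(\Delta-2\zeta)^2}{2\sigma^2(n+1)}-\frac12\log(n+1).\tag{13}$$

Take $\zeta=\Delta/4$, and use $A_{k,t}\ge0$ and $n<T$. Then (12) and (13) give

$$\mathbb E\,n_k(T)\le5+\frac{16\sigma^2}{\Delta^2}\Big(2+f(T)+\frac12\log T\Big),$$

so the policy is IAO.

For the second claim, take $\zeta\le\min\{1,\Delta\}/4$. For $n$ beyond a constant, the right side of (13) is at least $n(\Delta-3\zeta)^2/(2\sigma^2)$. Combining (11), (12) and $f(t)\le(1+\zeta)\log t+C$ gives

$$\mathbb E\,n_k(T)\le C+\frac{2\sigma^2}{(\Delta-3\zeta)^2}\max_{t\le T}\big((1+2\zeta)\log t-(1-\zeta)\Gamma_t\big)_+.$$

Only times with $\Gamma_t\le2\log t$ contribute to the maximum. For small $\zeta$, the last term is therefore at most

$$\frac{2\sigma^2}{\Delta^2}\max_{t\le T}\big((1+\epsilon)\log t-\Gamma_t\big)_+.$$

The claim follows from $t^{1+\epsilon}e^{-\Gamma_t}\le(1+\epsilon)\sum_{s\le t}s^\epsilon e^{-\Gamma_s}$. ∎

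**Step 2 (Validity of the evidence).**

**Lemma 3.** *If $a<q\le y$ and $0\le s\le\bar\tau^2$, then $\mathbb E\,e_i(a,s,q)\le1$.*

**Proof.** Let $v$ and $V$ be the variances in the numerator and denominator of $e_i$, and let $x=q-a$. Then $0\le V-v\le x^2$.

First suppose that $y=q$. Put $\lambda=1/v_i-1/V$, so that $1+\lambda v>0$, and put $w=\lambda/(1+\lambda v)$. A Gaussian integral gives

$$\mathbb E\,e_i=\sqrt{1+\lambda V}\int\varphi(z;a,v)\,e^{-\lambda(z-q)^2/2}dz=\sqrt{1+w(V-v)}\;e^{-wx^2/2}\le e^{-w(x^2-V+v)/2}.$$

If $V-v=x^2$, the right side is $1$. Otherwise $V=\hat\sigma^2/h_i+\bar\tau^2\ge v_i$, so $w\ge0$ and the right side is at most $1$.

As a function of $Z_i$, the variable $e_i$ is a decreasing exponential if $V=v$. If $V>v$, it is a multiple of a Gaussian density centered to the left of $a$. Convolution with $\mathcal N(0,v_i)$ preserves each description. Thus $\mathbb E\,e_i$ decreases in $y$ on $[q,\infty)$. ∎

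The reports are independent and $\mu_k\le y_k$. By Tonelli's theorem, (5) is an evidence function. It remains to verify (11) for $\Gamma=I^d$.

**Step 3 (Localizing the mixture).** Below, $C$ depends only on the instance and the model parameters, while $C_\zeta$ may also depend on $\zeta$ and $\Pi$. Neither depends on $\mathbf H$ or $t$. Since $v_i\le\hat\sigma^2+\tau^2$, we have $\omega_i\ge1/C$.

Let $\zeta<\min\{1,\delta/4\}$, and pick a rational $q\in(\mu^*-\zeta,\mu^*)$. If $\tau=0$, pick $s=0$. Otherwise pick a rational $s\in[\tau^2/2,\tau^2]$ with $\tau^2-s\le\zeta$. For $|a-y|\le\zeta$, we claim that

$$\log e_i(a,s,q)\ge\log\frac{\varphi(Z_i;a,v_i)}{\varphi(Z_i;\mu^*,v_i+\eta)}-C\zeta(\omega_i+g_i^2).\tag{14}$$

Corresponding means and variances on the two sides differ by at most $C\zeta$.

- The numerators agree if $\tau=0$. Otherwise both variances are at least $\tau^2/2$, and the mean value theorem bounds the difference of the logarithms by $C\zeta(1+g_i^2)$.
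- If $\bar\tau>0$, both denominator variances are at least $\min\{\delta^2/4,\bar\tau^2\}$, and the same bound applies.
- If $\bar\tau=0$, both denominator variances equal $v_i=1/\omega_i$. The difference is then at most $\zeta(\delta+\sqrt{v_i}|g_i|)/v_i\le C\zeta(\omega_i+g_i^2)$.

This proves (14).

Now restrict to $|a-y|\le r:=\zeta(1+W_t)^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{i\le m_t}\log\frac{\varphi(Z_i;a,v_i)}{\varphi(Z_i;y,v_i)}=(a-y)\sum_{i\le m_t}\frac{g_i}{\sqrt{v_i}}-\frac{W_t(a-y)^2}2\ge-\zeta\sum_{i\le m_t}g_i^2-2.$$

By (6), the selected triples $(a,s,q)$ have $\Pi$-mass at least $e^{-C_\zeta}(1+W_t)^{-d/2}$. Applying (7) with $(x,\eta')=(\delta,\eta)$, and using $m_t\le CS_t$, we obtain

$$\log M_t(q)\ge D_t-\frac d2\log(1+W_t)-C\zeta S_t-\sum_{i\le m_t}\chi_i-C_\zeta,\tag{15}$$

where

$$\chi_i=\big(\tfrac12\eta\omega_i+C\zeta\big)(g_i^2-1)+\delta\sqrt{v_i}\,\omega_i\,g_i.$$

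**Step 4 (Controlling fluctuations).** The first coefficient in $\chi_i$ is at most $C$, and both squared coefficients are at most $C\omega_i$. Recall that $\mathbb Ee^{u(g_i^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. With the Cauchy–Schwarz inequality, this gives $\log\mathbb Ee^{\lambda\chi_i}\le C\lambda^2\omega_i$ for $0\le\lambda\le1/C$.

Apply (8) to $\chi_i-\zeta\omega_i$ with $\lambda=\zeta/C$. Then $\sum_{i\le m_t}\chi_i\le\zeta S_t+\Xi_0$ for all $t$, where $\Xi_0\ge0$ and $\mathbb E\,\Xi_0\le C_\zeta$.

We also have $\log(1+W_t)\le\log(1+\eta W_t)+\zeta S_t+C_\zeta$. This is immediate if $\eta>0$, and follows from $W_t=S_t$ if $\eta=0$. Substituting in (15) and using Lemma 1,

$$A_{k,t}(q)\ge I^d_t-C\zeta S_t-\Xi_0-C_\zeta\ge(1-C\zeta)I^d_t-\Xi_0-C_\zeta.$$

After rescaling $\zeta$, this is (11), and Lemma 2 completes the proof. ∎

### A.4 Proof of Corollary 1

**Part 1.** The right side of (4) decreases in $d$ and equals $1$ at $d_\rho=\rho(3-2\rho)/(\rho-1)$. For $d\in[0,1]$ with $d>d_\rho$, Theorem 1 shows that $\mathcal B$ has zero $d$-dimensional Hausdorff measure. For $d=0$ this means that $\mathcal B$ is empty.

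For $d\in[0,1]$ with $d<d_\rho$, Theorem 2 shows that the set $\mathcal B$ of Evidence-UCB contains every $y<\mu^*$ satisfying (6). Now $d_\rho>1$ for $\rho<\rho^*$, and $d_\rho<0$ for $\rho>3/2$. The three claims follow with the Gaussian and Cantor measures of Remark 1.

**Part 2.** Theorem 1 with $d=1$ forces $\liminf I^1_t/\log t\ge1$ at some $y$. In particular there are infinitely many reports. Let $t_j$ be their arrival times and $x_j=\log t_j$, so that $\log h_j\le x_j$.

By (3), at $t=t_{j+1}-1$ we have $I^1_t\le\frac12\sum_{i<j}x_i+Cj$. Fix $\rho>\rho^*$ and choose $\alpha\in(\frac12,\rho(\rho-1))$. For large $j$,

$$x_{j+1}\le\alpha\sum_{i<j}x_i+C'j.$$

Since $\alpha/(\rho-1)<\rho$, induction gives $x_j\le C''\rho^j$ for a sufficiently large $C''$. Hence $m_t\ge\log\log t/\log\rho-O(1)$. Let $\rho\downarrow\rho^*$. ∎

### A.5 Proof of Theorem 3

**Step 1 (Lower bound).** Follow §A.2 with $d=1$ and exponent $B_t+\delta^2m_t/(2\hat\sigma^2)$. Under the alternative $Q$, set $\mu_k=y_k=\mu^*+\gamma$ and replace every positive count of arm $k$ by $1$. Arrival times are unchanged, so the policy uses the same decision rules under both laws. It is consistent under the modified array, so (9) holds.

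A bad $y$ now has $m_t\le CL$. With $x=\delta+\gamma$, and since $v_i\le\hat\sigma^2$, the log-likelihood ratio of report $i$ is

$$\frac12\log h_i-\frac{g_i^2}2+\frac{(x-\sqrt{v_i}\,g_i)^2}{2\hat\sigma^2}\le\frac12\log h_i+\frac{x^2}{2\hat\sigma^2}-\frac{x\sqrt{v_i}\,g_i}{\hat\sigma^2}.$$

The sum of the right sides has variance at most $CL$ and mean at most

$$B_t+\frac{\delta^2m_t}{2\hat\sigma^2}+\frac12\log\max_{i\le m_t}h_i+C\gamma L.$$

The reward part is unchanged, and $\max_{i\le m_t}h_i\le1+\hat\sigma^2W_t$. Thus (10) holds with $\hat\sigma^2$ in place of $\eta'$ in the definition of $\Lambda$. Steps 3 and 4 of §A.2 apply with the same substitution.

**Step 2 (Validity).** Both $M_t^{\rm sgn}$ and $M_t^{\rm cl}$ are nondecreasing in $\theta$. Let the reports be independent, symmetric and unimodal about $y$, and let $\theta\le y$. Then $\mathbb E\,{\rm sgn}(\theta-Z_i)\le0$, so $\mathbb E M^{\rm sgn}_t(\theta)\le1$.

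On $(-\infty,y)$, the law of $Z_i$ has a nondecreasing density $\psi_i$. Therefore $(y-z)\psi_i(z)\le1$ there, and for $i\ne j$,

$$\mathbb E\big[(\theta-Z_i)_+\,p(Z_i-Z_j)\mid Z_j\big]\le\int p=1.$$

Conditioning the $j$-th summand of $M_t^{\rm cl}$ on $Z_j$ shows that $\mathbb E M^{\rm cl}_t(\theta)\le1$. The IAO part of Lemma 2 uses no other property of the report distributions, so part 2 follows.

**Step 3 (Evidence from signs).** Return to Gaussian reports, and fix any $q\ge y+\delta/2$. The signs $s_i={\rm sgn}(q-Z_i)$ have mean at least $c_0:=\mathbb P(|g_1|\le\delta/(2\hat\sigma))>0$. Hoeffding's lemma and (8) give $\sum_{i\le m}s_i\ge c_0m/2-\Xi_1$ for all $m$, with $\Xi_1\ge0$ and $\mathbb E\,\Xi_1\le1/c_0$.

Restrict the integral in $M_t^{\rm sgn}$ to $\lambda\in[c_0/8,c_0/4]$, and use $\log(1+\lambda s_i)\ge\lambda s_i-\lambda^2$. This gives

$$\log M^{\rm sgn}_t(q)\ge c_0^2m_t/32-\Xi_1-C.\tag{16}$$

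**Step 4 (Evidence from clustering).** Let $Z_j$ be a report closest to $y$ among the first $m_t$, and put $r_i=|Z_i-y|=\hat\sigma|g_i|/\sqrt{h_i}$. Almost surely $0<|Z_i-Z_j|\le2r_i$ for $i\ne j$. Fix $\zeta\in(0,1)$, and let $c_\zeta$ denote positive constants independent of $\mathbf H$ and $t$. We have $p(x)\ge c_\zeta|x|^{\zeta-1}$ for $0<|x|\le1$.

Consider factor $i$ of the $j$-th summand of $M_t^{\rm cl}(q)$. If $r_i\le\min\{1/2,\delta/4\}$, then $q-Z_i\ge\delta/4$, and the factor is at least $c_\zeta r_i^{\zeta-1}$. Otherwise the same bound holds, after decreasing $c_\zeta$, because the factor is at least $1/2$. In both cases it is at least $c_\zeta h_i^{(1-\zeta)/2}e^{-|g_i|}$.

Since $\mathbb E|g_1|<1$, inequality (8) gives $\sum_{i\le m}|g_i|\le m+\Xi_2$ for all $m$, with $\Xi_2\ge0$ and $\mathbb E\,\Xi_2\le C$. Using $h_j\le\max_{i\le m_t}h_i$ and $\log m_t\le m_t$, we obtain

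$$\log M^{\rm cl}_t(q)\ge(1-\zeta)B_t-C_\zeta m_t-\Xi_2.\tag{17}$$

**Step 5 (Conclusion).** Up to an additive $\log2$, the quantity $A_{k,t}(q)$ dominates the right sides of both (16) and (17). This also holds trivially when $m_t=0$.

Take $\zeta=1/2$ in (17), and form a convex combination of the two bounds with small weight on (17). This yields (11) with $\Gamma=c(B+m)$ for some $c>0$.

If $m_t\le\bar m_t=o(\log t)$, then for every $\zeta$ we have $C_\zeta m_t\le\zeta\log t+C'_\zeta$. In that case (17) alone yields (11) with $\Gamma=B$. Lemma 2 gives both bounds in part 3. ∎
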